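# UNIFORM CONFIDENCE BANDS FOR CONDITIONAL QUANTILES AFTER DATA-DRIVEN TUNING: A SHARP THRESHOLD FOR REUSING THE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the bandwidth, quantile level and domain of a uniform confidence band are selected from a given family by an arbitrary rule, while a random fraction $\varepsilon$ of the responses is hidden. The usual undersmoothed local polynomial band for the conditional quantile, or for a derivative, is then computed from all the observations, without any correction. For i.i.d. data under standard smoothness assumptions, we show that its coverage is asymptotically nominal, even conditionally on everything the rule has seen, once $\varepsilon$ exceeds an explicit threshold determined by the family. For piecewise constant choices the threshold is sharp: below it, coverage can tend to zero. For one global bandwidth, a fraction of order $\log\log n/\log n$ suffices. For a smooth kernel and global bandwidths of a given order, we find the limiting worst-case coverage exactly. In particular, ratio consistency of a data-driven bandwidth does not guarantee coverage.

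**Mathematics Subject Classification.** 62G08, 62G15, 60G70.

**Keywords and phrases.** Uniform confidence bands, conditional quantiles, data-driven bandwidth, post-selection inference, noise sensitivity.

## 1. Introduction

Let $Y$ be a real response, $X$ a covariate in $\mathbb R^d$, and $Q(\alpha|x)$ the conditional $\alpha$-quantile of $Y$. One can write
$$Y=Q(U|X),\tag{1.1}$$
with $U$ uniform on $[0,1]$ and independent of $X$. Uniform confidence bands for $Q$ and its derivatives in $x$ show how the distribution of $Y$ responds to $X$. Their basic theory supposes that the bandwidth, the quantile level and the region on display are fixed in advance. In practice these are chosen by cross-validation, or simply by looking at plots.

Sabbah [22] constructed such bands from local polynomial estimators. His Corollary 2.4 states that a deterministic bandwidth $h_n$ may be replaced by any $\hat h_n$ with $\hat h_n/h_n\to1$ in probability. We shall see that this condition is not sufficient. It also cannot be checked for an informal choice. We replace it by a condition on the data shown to the analyst. Hide a random fraction $\varepsilon$ of the responses, let the analyst choose from the rest in any manner, and then compute the ordinary band from the *whole* sample.

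Our first result is that this double use of the data is asymptotically harmless when $\varepsilon$ exceeds a threshold that depends on the family of choices. The band then has the conditional guarantee of sample splitting and the width of a full-sample band chosen in advance. To select one undersmoothing bandwidth and one quantile level, the analyst may see a proportion of the data that tends to one. To select a $d'$-dimensional coordinate slice of the covariate space, with bandwidths of a given order, the analyst may see any proportion below $d'/d$.

Our second result is that the threshold is sharp for piecewise constant choices. For a global bandwidth of a given order and a smooth kernel, we also compute the limiting worst-case coverage throughout the transition.

Uniform bands go back to Bickel and Rosenblatt [5]. For conditional quantiles see Härdle and Song [19], Sabbah [22], Chao *et al.* [8] and Belloni *et al.* [2]. Selection has mainly been handled in three ways.

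- Sample splitting [13] allows any rule but discards the observations used by it. It is employed for adaptive bands by Giné and Nickl [17] and by Patschkowski and Rohde [21].
- Simultaneous inference enlarges the critical value so as to cover every candidate. See Berk *et al.* [4] and, for bandwidths, Chernozhukov *et al.* [11] and Armstrong and Kolesár [1].
- One can exploit the particular rule, by direct analysis [7], by conditioning on its output [16], or by randomizing it and widening the intervals [25].

To our knowledge, nominal coverage of the uncorrected full-sample band after an arbitrary rule has not been obtained before.

The mechanism is noise sensitivity, in the sense of Benjamini, Kalai and Schramm [3]; see Chatterjee [9] for Gaussian maxima. It is known that a single maximum of many weakly dependent variables is nearly independent of a slightly perturbed copy. Here this independence has to hold simultaneously for a family of maxima whose size may be exponential in a power of $n$. The exponents that arise resemble those of Derrida's generalized random energy model [14].

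We now fix the setting. The observations $(X_i,Y_i)$, $i\le n$, are i.i.d., with $Y_i=Q(U_i|X_i)$. Put $\mathcal X_0=[0,1]^d$ and
$$\mathcal T=[\underline\alpha,\overline\alpha]\times\mathcal X_0\times[\underline h,\overline h].$$
For $t=(\alpha,x,h)\in\mathcal T$ let $Z_i=(X_i-x)/h$. With $\mathbf U(z)=(z^\mu/\mu!)_{|\mu|\le p}$ and $\ell_\alpha(y)=y(\alpha-\mathbb I(y\le0))$, let
$$\hat{\mathbf b}(t)\in\arg\min_{\mathbf b}\sum_{i=1}^n\ell_\alpha\big(Y_i-\mathbf U(Z_i)^\top\mathbf b\big)K(Z_i).\tag{1.2}$$
For a fixed multi-index $\nu$, the estimator of $Q^{(\nu)}=\partial_x^\nu Q$ is $\hat Q^{(\nu)}(t)=h^{-|\nu|}\hat b_\nu(t)$.

The threshold has a simple form. Suppose that each candidate band spans about $T$ kernel windows, where $T$ is a power of $n$. Suppose also that the candidates together span $T^{1+a}$ windows, and that a choice is described by $T^b$ bits. Under the assumptions of the Appendix, the data can be reused whenever
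$$\sqrt\varepsilon>\sqrt b+\sqrt{a(1-\varepsilon)}.\tag{1.3}$$

Section 2 states the results. The assumptions and proofs are in the Appendix.

## 2. Main results

We begin with a linearization. Define
$$\mathbf N_t=\sum_iK(Z_i)\mathbf U(Z_i)\mathbf U(Z_i)^\top,\qquad l_i=K(Z_i)\,e_\nu^\top\mathbf N_t^{-1}\mathbf U(Z_i),\qquad w_i(t)=\frac{l_i}{\|l\|_2}.$$
Let $\hat q(t)$ estimate the sparsity $q(\alpha|x)=1/f(Q(\alpha|x)|x)$, where $f(\cdot|x)$ is the conditional density. Put
$$\hat\sigma(t)=\sqrt{\alpha(1-\alpha)}\,\hat q(t)\,h^{-|\nu|}\|l\|_2,\qquad L_t=\sum_iw_i(t)\,\frac{\alpha-\mathbb I(U_i\le\alpha)}{\sqrt{\alpha(1-\alpha)}}.$$

**Lemma 2.1.** *Under Assumptions A.1–A.5,*
$$\sup_{t\in\mathcal T}\left|\frac{\hat Q^{(\nu)}(t)-Q^{(\nu)}(\alpha|x)}{\hat\sigma(t)}-L_t\right|=o_{\mathbb P}(\log^{-1/2}n).$$

This is a version of the Bahadur representations of Chaudhuri [10] and Guerre and Sabbah [18]. A proof is included for completeness.

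A *specification* is a nonempty set $\theta\subset\mathcal T$. The classical band corresponds to $\theta=\{\alpha\}\times\mathcal X_0\times\{h\}$. Other sets give variable bandwidths, subregions, or bands that are uniform in $\alpha$. Let $\Theta=\Theta_n$ be a deterministic family of specifications. The coverage event of $\theta$ is
$$\mathcal C_\theta=\Big\{|\hat Q^{(\nu)}(t)-Q^{(\nu)}(\alpha|x)|\le u_\theta\,\hat\sigma(t)\ \text{ for all }t\in\theta\Big\}.$$

Fix $\lambda\in(0,1)$ and write $\|L\|_\theta=\sup_{t\in\theta}|L_t|$. The critical values $u_\theta$ may depend on the covariates. We assume throughout that they are correct for specifications fixed in advance:
$$\sup_{\theta\in\Theta}\big|\mathbb P(\|L\|_\theta\le u_\theta\mid X_1,\dots,X_n)-(1-\lambda)\big|=o_{\mathbb P}(1).\tag{2.1}$$
By (A.1) below, the conditional $(1-\lambda)$-quantiles of $\|L\|_\theta$ satisfy (2.1). They can be simulated from uniform variables, as in the pivotal method of [2].

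Each response is hidden with probability $\varepsilon=\varepsilon_n$, independently of everything else. Let $\mathcal G$ be the $\sigma$-field generated by all the covariates and the set of hidden indices. Let $\mathcal E$ be generated by $\mathcal G$, the visible responses and any independent randomization. A *rule* is an $\mathcal E$-measurable choice $\hat\theta\in\Theta$. Measurability of the resulting events is understood.

Three quantities measure the size of $\Theta$. A *cell* is a box
$$[\underline\alpha,\overline\alpha]\times D\times[2^{-j},2^{1-j}),$$
where $D$ is a half-open dyadic cube of side $2^{-j}$. Cut each side of a cell into $k=\lceil\log^4n\rceil$ equal parts, and call the resulting $k^{d+2}$ boxes *pixels*. Let $T_\theta$ be the number of cells that $\theta$ meets, and $\bar\theta$ the set of pixels that it meets. Define
$$T=\min_{\theta\in\Theta}T_\theta,\qquad M=\sum_{\text{cells }\mathsf c}\ \max_{\theta\text{ meets }\mathsf c}\frac1{T_\theta},\qquad H=1+\log\#\{\bar\theta:\theta\in\Theta\},$$
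where an empty maximum is zero. Thus $T$ counts the windows in one band, $M\ge1$ measures how many times more windows the family can reach, and $H$ is its entropy.

**Theorem 2.2.** *Let Assumptions A.1–A.5 and (2.1) hold, and suppose that*
$$\sqrt{\varepsilon\log T}\ \ge\ \sqrt{\log H}+\sqrt{(1-\varepsilon)\log M}+5\sqrt{(d+4)\log\log n}.\tag{2.2}$$
*Then, the supremum being over all rules,*
$$\sup_{\hat\theta}\ \mathbb E\,\big|\mathbb P(\mathcal C_{\hat\theta}\mid\mathcal E)-(1-\lambda)\big|\to0.\tag{2.3}$$

For example, let the analyst choose any $\alpha\in[\underline\alpha,\overline\alpha]$ and any global $h\in[\underline h,\overline h]$. Then $\log T\asymp\log n$, while $M$ and $H$ are $O(\log n)$. So (2.3) holds once $\varepsilon\ge C\log\log n/\log n$ for a suitable $C$. The selected bandwidth need not converge in any sense.

There is no such result for a pointwise interval. For fixed $\varepsilon$, its conditional coverage remains a nondegenerate function of the visible part of $L_t$. For a band, the intuition is that the visible data leave about $T^\varepsilon$ plausible locations for a failure, and their contributions average out.

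If $T\ge n^c$, $M\le T^{a+o(1)}$ and $H\le T^{b+o(1)}$ with $b<1$, then (1.3) implies (2.2) for large $n$. Condition (1.3) is equivalent to
$$\varepsilon>\varepsilon^*(a,b)=\left(\frac{\sqrt b+\sqrt{a(1+a-b)}}{1+a}\right)^2.$$

To show that this is sharp, fix $\alpha$, an integer $1\le d'\le d$, and $h_n$ with $[h_n,eh_n]\subset[\underline h,\overline h]$. Partition $[0,1]^{d'}$ into $J$ congruent cubes. The *staircase family* consists of the specifications
$$\big\{\big(\alpha,(x,\varphi(x)),h(x)\big):x\in[0,1]^{d'}\big\},$$
where $\varphi$ takes values in $[0,1]^{d-d'}$, $h$ takes values in $[h_n,eh_n]$, and both are constant on each cube.

**Theorem 2.3.** *Let Assumptions A.1–A.5 and (2.1) hold for the staircase family with $J=h_n^{-d'b+o(1)}$, $0\le b<1$. Put $a=d/d'-1$ and fix $\varepsilon\in(0,1)$.*

1. *If $\varepsilon>\varepsilon^*(a,b)$, then (2.3) holds.*
2. *If $\varepsilon<\varepsilon^*(a,b)$, then $\mathbb P(\mathcal C_{\hat\theta})\to0$ for some rule.*

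The values $d/d'-1$ are dense in $[0,\infty)$, so $\varepsilon^*$ cannot be lowered at any $(a,b)$ in a statement valid for all dimensions.

For $d'=d$, the analyst chooses a locally varying bandwidth and the threshold is $b$. For $J=1$, the analyst chooses a slice and the threshold is $1-d'/d$. With $d=2$, $d'=1$ and slightly more than half of the responses hidden, sample splitting and simultaneous inference both widen the band by about $\sqrt2$ at a given bandwidth. By part 1, no widening is needed.

For a global bandwidth, the situation considered in [22], the transition can be described exactly. Let $\Phi$ be the standard normal distribution function, $\phi$ its density, and $\bar\Phi=1-\Phi$.

**Theorem 2.4.** *Fix $\alpha$ and $h_n$ as above, and let $\Theta$ consist of the sets $\{\alpha\}\times\mathcal X_0\times\{h\}$ with $h_n\le h\le e^{\delta_n}h_n$, where $\log^{-1/4}n\le\delta_n\le1$. Let Assumptions A.1–A.5 and (2.1) hold, with $K$ of class $C^3$. Then, for any $\varepsilon_n\ge0$ bounded away from one,*
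$$\inf_{\hat\theta}\mathbb P(\mathcal C_{\hat\theta})=(1-\lambda)\,\Phi\left(\sqrt{2\varepsilon_nd\log(1/h_n)}-\sqrt{2\log\big(\delta_n\sqrt{\log n}\big)}\right)+o(1).$$

For $\delta_n=1$ the critical fraction is therefore $\log\log n/(2d\log(1/h_n))$.

For $\varepsilon_n=0$ and $\delta_n\to0$, we obtain a bandwidth with $\hat h_n/h_n\to1$ for which the coverage tends to zero. Hence the hypothesis of [22, Cor. 2.4] is not sufficient. The underlying factor $\delta_n\sqrt{\log n}$ is familiar from scale-space testing [23].

The unfavourable rules in Theorems 2.3 and 2.4 maximize the visible part of $|L_t|$. They describe an analyst who looks for the strongest evidence against a hypothesized curve that happens to be true.

Below the threshold, the visible observations can still be reused with a smaller weight.

**Corollary 2.5.** *Let Assumptions A.1–A.5 hold, with $T\ge n^c$, $M\le T^{a+o(1)}$, $H\le T^{b+o(1)}$ and $b<1$. Fix $0<\varepsilon\le\varepsilon'<1$ with $\varepsilon'>\varepsilon^*(a,b)$. For each visible observation, multiply $K(Z_i)$ in (1.2), $\mathbf N_t$ and $l_i$ by*
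$$\varpi=\sqrt{\frac{\varepsilon(1-\varepsilon')}{\varepsilon'(1-\varepsilon)}}.$$
*Use critical values satisfying (2.1) conditionally on $\mathcal G$. Then (2.3) holds. Relative to the unweighted band, the width is asymptotically multiplied by*
$$\Big(\sqrt{\varepsilon\varepsilon'}+\sqrt{(1-\varepsilon)(1-\varepsilon')}\Big)^{-1},$$
*which is strictly smaller than the factor $\varepsilon^{-1/2}$ of sample splitting.*

We end with two limitations. The results concern selection, and bias is removed by undersmoothing as in [22]. They are also asymptotic, and the constant in (2.2) is not meant as a finite-sample recommendation.

## Appendix A. Assumptions and proofs

Let $\lfloor s\rfloor$ be the largest integer strictly below $s$, let $0<\underline\alpha<\overline\alpha<1$, and let $\mathcal X$ be an open cube containing $\mathcal X_0$. The letters $c$ and $C$ denote positive constants whose values may change.

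**Assumption A.1.** On $\mathcal X$, the covariate has a Lipschitz density $f_X$ that is bounded away from zero.

**Assumption A.2.** The density $f(y|x)$ is bounded and Lipschitz on $\mathbb R\times\mathcal X$. Moreover $f(Q(\alpha|x)|x)\ge c$ on $[\underline\alpha,\overline\alpha]\times\mathcal X$.

**Assumption A.3.** The kernel $K$ is nonnegative, Lipschitz, supported in the unit ball and not identically zero.

**Assumption A.4.** For some $s>0$, the functions $Q(\alpha|\cdot)$, $\alpha\in[\underline\alpha,\overline\alpha]$, are bounded in the Hölder space of order $s$ on $\mathcal X$. Also $|\nu|\le\lfloor s\rfloor\le p$.

**Assumption A.5.** We have $n\underline h^d\ge n^c$, $n\overline h^{2s+d}\log n\to0$ and $\sup_n\varepsilon_n<1$. The estimator $\hat q$ is a function of the sample, and $\sup_t|\hat q(t)/q(\alpha|x)-1|=o_{\mathbb P}(1/\log n)$.

The last requirement is met by a difference quotient of $\hat Q^{(0)}$ in $\alpha$ with step $\pm\log^{-2}n$. Indeed, $q$ is Lipschitz in $\alpha$, and Section A.5 shows that $\hat Q^{(0)}-Q=O_{\mathbb P}(n^{-c})$ uniformly.

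Besides the inequalities of Bernstein, Hoeffding and Dudley, we use four known results.

**(T1)** (Feller [15].) Let $S$ be a sum of independent centered variables bounded by $\eta\sigma$, where $\sigma^2=\operatorname{Var}S$. Then $\mathbb P(S>\sigma y)/\bar\Phi(y)\to1$ uniformly as $\eta(1+y_+^3)\to0$.

**(T2)** ([12, Prop. 2.1 and Lem. A.1].) Let $S$ be a sum of $n$ independent centered vectors in $\mathbb R^m$ with coordinates bounded by $\eta$, and let $\operatorname{Var}S_j\in[1/2,2]$. Let $G$ be centered Gaussian with the same covariance. The probabilities that $S$ and $G$ give to any rectangle differ by at most $C(\eta^2\log^7(mn))^{1/6}$. Also $\mathbb P(|\max_j|G_j|-v|\le\Delta)\le C\Delta\sqrt{\log(2m)}$ for all $v$ and $\Delta>0$.

**(T3)** (Talagrand [24, Thm. 2.4].) Suppose a centered Gaussian process of unit variance has $L^2$ covering numbers at most $(C/\eta)^m$ for $\eta<1$. Then $\mathbb P(\sup|G|>u)\le C'u^m\bar\Phi(u)$ for $u\ge C'$, where $C'$ depends only on $C$ and $m$.

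**(T4)** (Maurer [20]; [6, Thms. 6.7 and 6.9].) Let $F$ be a bounded function of independent variables, and $F_j$ its infimum over the $j$th variable. If $\sum_j(F-F_j)^2\le V$, then $\mathbb P(F-\mathbb EF>y)\le e^{-y^2/(2V)}$. If also $F-F_j\le\chi$ for all $j$, then $\mathbb P(F-\mathbb EF<-y)\le e^{-y^2/(2V+2\chi y/3)}$.

Write $L_t=L'_t+L''_t$ for the sums over the visible and hidden indices. Put $\rho=\sqrt{1-\varepsilon}$ and $N=nh^d$. The *window* of $t$ is the ball with center $x$ and radius $h$. For points with the same $\alpha$, let $\operatorname{dist}(t,t')=|x-x'|/h+|\log(h'/h)|$. The next three lemmas are proved in Section A.6.

**Lemma A.6.** *On $\mathcal G$-measurable events of probability tending to one, the following hold uniformly, with probabilities conditional on $\mathcal G$.*

*(i) Each window contains at most $CN$ design points, and $|w_i(t)|\le CN^{-1/2}\mathbb I(|X_i-x|\le h)$. If $t,t'$ have the same $\alpha$ and $1/3\le h'/h\le3$, then $\operatorname{Var}(L_t-L_{t'})\le C\operatorname{dist}^2(t,t')$ and*
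$$\operatorname{Cov}(L'_t,L'_{t'})=\rho^2r+O(n^{-c}),\qquad\operatorname{Cov}(L''_t,L''_{t'})=\varepsilon r+O(n^{-c}).$$
*Here $r=r(t,t')$ satisfies $r(t,t)=1$ and $1-|r|\ge c\min(1,\operatorname{dist}^2(t,t'))$.*

*(ii) With probability tending to one, $\|L\|_{\mathcal T}\le C\sqrt{\log n}$ and $L$ oscillates by at most $C\log^{-3/2}n$ on each pixel.*

*(iii) Let $K\in C^3$, $\varepsilon\ge1/\log n$, $h\in[h_n,eh_n]$, and fix $\alpha$. With probability tending to one, the first and second derivatives of $L'$ in $(x/h_n,\log h)$ are bounded by $C\sqrt{\log n}$. For fixed $h$ and a fixed set of $x$ of diameter at most $\zeta h$, where $\zeta\le C$,*
$$\mathbb P\big(\sup|L''|>\sqrt\varepsilon\,y\big)+\mathbb P\big(\operatorname{osc}L''>\sqrt\varepsilon\,\zeta y\big)\le Ce^{-cy^2},\qquad y>0.$$

From now on we argue conditionally on $\mathcal G$, along designs for which Lemma A.6 holds and the left side of (2.1) tends to zero. There are polynomially many pixels, so (ii) and (T2) give
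$$\sup_{\theta,v}\mathbb P\big(\big|\|L\|_\theta-v\big|\le\Delta_n\big)\to0\quad\text{whenever }\Delta_n=o(\log^{-1/2}n).\tag{A.1}$$

**Lemma A.7.** *Let $\Gamma$ be a set of points with a common $\alpha$, bandwidths in $[h_n,eh_n]$, and mutual distances at least $c/\sqrt{\log n}$. Let $V$ denote $L$ or $L'/\rho$, and let $y\asymp\sqrt{\log n}$. Then for $t,t'\in\Gamma$,*
$$\mathbb P(|V_t|>y,\ |V_{t'}|>y)\le C\bar\Phi(y)\exp\{-c\min(1,\operatorname{dist}^2(t,t'))\log n\}.\tag{A.2}$$
*Moreover, with $\mu=|\Gamma|\bar\Phi(y)$,*
$$\mathbb P\big(\max_\Gamma|V_t|>y\big)\ge\mu/(\mu+C).\tag{A.3}$$

**Lemma A.8.** *Uniformly in $\theta$, we have $u_\theta^2=2\log T_\theta+O(\log\log n)$ and $e^{-u_\theta^2/2}\le C\log^{3/2}n/T_\theta$. For staircase specifications with $b<1$, we have $\bar\Phi(u_\theta)\asymp h_n^{d'}\log^{-d'/2}n$.*

We shall use repeatedly the identity
$$y^2+z^2=v^2+(\sqrt\varepsilon\,v-z)^2/\rho^2\qquad\text{for }y=(v-\sqrt\varepsilon\,z)/\rho.\tag{A.4}$$

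### A.1. Proof of Theorem 2.2

The main step does not involve quantile regression.

**Proposition A.9.** *Let $\omega_1,\dots,\omega_n$ be independent, divided into a visible part $\omega'$ and a hidden part. Let $A$ be a constant, and let $\varepsilon>0$ be bounded away from one. For $t$ in a set $\mathcal D$ of at most $n^A$ elements, let $L_t=L'_t+L''_t$ be a sum of centered variables $\xi_{ti}(\omega_i)$ with $|\xi_{ti}|\le c_{ti}\le n^{-1/A}$. Assume that*
$$\operatorname{Var}L'_t=\rho^2+O(n^{-1/A}),\qquad\operatorname{Var}L''_t=\varepsilon+O(n^{-1/A}),$$
$$\sum_i\Big(\sum_tc_{ti}g_t\Big)^2\le B\sum_tg_t^2\quad\text{for all }g\in\mathbb R^{\mathcal D}.$$
*Let $\mathcal F$ be a finite set of pairs $(S,v)$ with $S\subset\mathcal D$ and $v_0\le v\le A\sqrt{\log n}$. Put $v_t=\inf\{v:(S,v)\in\mathcal F,\ t\in S\}$. Suppose that for some $z=z_n\in[0,\sqrt\varepsilon\,v_0]$,*
$$e^{-(\sqrt\varepsilon v_0-z)^2/(2\rho^2)}\sum_te^{-v_t^2/2}\to0,\qquad B\,(1+\log|\mathcal F|)\,e^{-z^2/2}\log^6n\to0.\tag{A.5}$$
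*Then*
$$\max_{(S,v)\in\mathcal F}\big|\mathbb P(\|L\|_S\le v\mid\omega')-\mathbb P(\|L\|_S\le v)\big|\to0\quad\text{in probability}.$$

*Proof.* Expanding the moment generating functions gives, uniformly for $\lambda_1,\lambda_2=O(\sqrt{\log n})$,
$$\log\mathbb Ee^{\lambda_1L'_t+\lambda_2L''_t}=\tfrac12(\lambda_1^2\rho^2+\lambda_2^2\varepsilon)+o(1).\tag{A.6}$$
In particular, the event $G_t=\{|L''_t|>\sqrt\varepsilon z\}$, which is independent of $\omega'$, has probability at most $3e^{-z^2/2}$.

*Step 1: every exceedance needs a large hidden part.* Let $y=(v_t-\sqrt\varepsilon z)/\rho$, $\lambda_1=y/\rho$ and $\lambda_2=z/\sqrt\varepsilon$. Then $\lambda_1-\lambda_2=(v_t-z/\sqrt\varepsilon)/\rho^2\ge0$. On $\{L_t>v_t\}\setminus G_t$ we therefore have
$$\lambda_1L'_t+\lambda_2L''_t=\lambda_1L_t-(\lambda_1-\lambda_2)L''_t\ge y^2+z^2.$$
By (A.6), this has probability at most $2e^{-(y^2+z^2)/2}$. The same holds for $-L_t$. By (A.4) and the first condition in (A.5), the event
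$$\mathcal B=\bigcup_t\big(\{|L_t|>v_t\}\setminus G_t\big)$$
has probability tending to zero. Hence $\mathbb P(\mathcal B\mid\omega')\to0$ in probability.

Let $R_S$ be the maximum of $|L_t|$ over those $t\in S$ for which $G_t$ occurs, with $R_S=-\infty$ if there are none. Then $R_S\le\|L\|_S$. Outside $\mathcal B$, the events $\{R_S\le v'\}$ and $\{\|L\|_S\le v'\}$ coincide for all $(S,v)\in\mathcal F$ and $v'\ge v$.

*Step 2: concentration.* Put $\beta=\log^3n$ and $\Delta=(A+1)/\log^2n$. For a given $S$ and a real $v'$, define
$$\psi_t=e^{\beta(|L_t|-v')}\,\mathbb I(G_t),\qquad\Sigma=\sum_{t\in S}\psi_t,\qquad F_{v'}=\mathbb E(e^{-\Sigma}\mid\omega').$$
Since $e^{\beta\Delta}=n^{A+1}$,
$$\mathbb I(R_S\le v'-\Delta)-n^{-1}\le e^{-\Sigma}\le\mathbb I(R_S\le v'+\Delta)+n^{-1}.\tag{A.7}$$

Change one visible variable $\omega_i$ arbitrarily. The events $G_t$ are unaffected, and each $\psi_t$ is multiplied by a factor between $e^{-2\beta c_{ti}}$ and $e^{2\beta c_{ti}}$. For large $n$, the new sum is at least $\Sigma/2$ and differs from $\Sigma$ by at most $3\beta\sum_tc_{ti}\psi_t$. Thus $F_{v'}$ changes by at most
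$$3\beta\sum_{t\in S}c_{ti}g_t,\qquad g_t=\mathbb E(\psi_te^{-\Sigma/2}\mid\omega'),$$
where $g_t$ is evaluated at the original $\omega'$.

Because $\Sigma e^{-\Sigma/2}\le1$, we have both $\sum_tg_t\le1$ and $g_t\le\mathbb P(G_t)$. Hence $\sum_tg_t^2\le3e^{-z^2/2}$. For *every* $\omega'$, the sum over $i$ of the squared maximal changes is therefore at most $27\beta^2Be^{-z^2/2}$. Applying (T4) to $\pm F_{v'}$ gives
$$\mathbb P(|F_{v'}-\mathbb EF_{v'}|>\eta)\le2\exp\left(-\frac{\eta^2e^{z^2/2}}{54\beta^2B}\right).$$
By the second condition in (A.5) and a union bound, $F_{v\pm\Delta}-\mathbb EF_{v\pm\Delta}\to0$ in probability, uniformly over $\mathcal F$.

*Step 3.* Step 1 and (A.7) give
$$F_{v-\Delta}-n^{-1}-\mathbb P(\mathcal B\mid\omega')\le\mathbb P(\|L\|_S\le v\mid\omega')\le F_{v+\Delta}+n^{-1}.$$
They also give
$$\mathbb EF_{v-\Delta}\ge\mathbb P(\|L\|_S\le v-2\Delta)-o(1),\qquad\mathbb EF_{v+\Delta}\le\mathbb P(\|L\|_S\le v+2\Delta)+o(1).$$
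By (T2), the last two probabilities differ by $o(1)$ uniformly. ∎

We now prove the theorem. Let $\mathcal D$ contain one point of $\mathcal T$ from each pixel that meets $\mathcal T$, and regard $\bar\theta$ as a subset of $\mathcal D$. Take $\omega_i=U_i$ and $c_{ti}=CN^{-1/2}\mathbb I(|X_i-x|\le h)$.

Then $\sum_ic_{ti}^2\le C$. There are $O(\log n)$ dyadic levels, so each $X_i$ lies in at most $Ck^{d+2}\log n$ windows of $\mathcal D$. By the Cauchy–Schwarz inequality we may take $B=C\log^{4d+9}n$.

Let $\mathcal F$ consist of the pairs $(\bar\theta,v)$ where $v$ is a multiple of $1/\log n$ with $|v-u_\theta|\le\log^{-1/2}n$. For these pairs Lemma A.8 gives $e^{-v^2/2}\le\log^2n/T_\theta$. Writing $\Lambda=\log\log n$, we may take $v_0^2/2=\log T-2\Lambda$, and
$$\sum_te^{-v_t^2/2}\le CM\log^{4d+10}n,\qquad1+\log|\mathcal F|\le CH\Lambda.$$
Choose $z^2/2=\log H+(4d+16)\Lambda$. The second condition in (A.5) then holds. By (2.2),
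$$\frac{\sqrt\varepsilon\,v_0-z}{\sqrt2}\ge\sqrt{\varepsilon\log T}-\sqrt{2\Lambda}-\sqrt{\log H}-\sqrt{(4d+16)\Lambda}\ge\rho\sqrt{\log M}+\sqrt{(4d+11)\Lambda}.$$
This gives the first condition, and Proposition A.9 applies.

By Lemmas 2.1 and A.6(ii), there is $\Delta_n=o(\log^{-1/2}n)$ such that, outside one event of vanishing probability,
$$\{\|L\|_{\bar\theta}\le u_\theta-\Delta_n\}\subset\mathcal C_\theta\subset\{\|L\|_{\bar\theta}\le u_\theta+\Delta_n\}\quad\text{for all }\theta.\tag{A.8}$$
The conditional probability of the exceptional event given $\mathcal E$ tends to zero in $L^1$.

Round the two thresholds outwards to multiples of $1/\log n$. By Proposition A.9, (A.1) and (2.1), both bounding events have conditional probability $1-\lambda+o_{\mathbb P}(1)$ given $\mathcal E$, simultaneously for all $\theta$. Since $\hat\theta$ is $\mathcal E$-measurable, (2.3) follows. ∎

### A.2. Proof of Theorem 2.3

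For the staircase family, $T_\theta\asymp h_n^{-d'}$ and $M\le Ch_n^{-(d-d')}$. Each piece has polynomially many possible pixel sets, so $H\le CJ\log n$. Part 1 follows from Theorem 2.2.

For part 2, take a grid of mesh $\log^{-1/2}n$ in $(x/h_n,\log h)$. Let $\Gamma_j$ consist of the grid points whose windows project into the interior of the $j$th cube. Since $b<1$,
$$|\Gamma_j|\asymp J^{-1}h_n^{-d}\log^{(d+1)/2}n=T^{1+a-b+o(1)}.$$
Let $\hat t_j$ maximize $|L'_t|$ over $\Gamma_j$, and put $V_j^*=|L'_{\hat t_j}|/\rho$. The rule selects the staircase passing through $\hat t_1,\dots,\hat t_J$.

Put $u=\sup_\theta u_\theta+\log^{-1/2}n$. By Lemma A.8, $u^2\sim2\log T$ and $\bar\Phi(u)\asymp h_n^{d'}\log^{-d'/2}n$. The events $A_j=\{|L_{\hat t_j}|>u\}$ involve disjoint sets of observations and are independent. By Lemma 2.1, it suffices to show that at least one occurs with probability tending to one.

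*Case $b=0$.* The hypothesis says that $\rho^2(1+a)>1$. Choose $\gamma$ with $1/\rho<\gamma<\sqrt{1+a}$. By (A.3), $V_1^*>\gamma u$ with probability tending to one. As $L''_{\hat t_1}=O_{\mathbb P}(1)$, we get $\mathbb P(A_1)\to1$.

In the remaining cases we show that $\sum_j\mathbb P(A_j)\to\infty$. Write $y(z)=(u-\sqrt\varepsilon z)/\rho$. Applying (T1) conditionally on $\mathcal E$ gives
$$\mathbb P(A_j)\ge\frac12\,\mathbb E\,\bar\Phi\left(\frac{u-\rho V_j^*}{\sqrt\varepsilon}\right)=\frac12\int\phi(z)\,\mathbb P(V_j^*>y(z))\,dz.$$
For $y(z)\asymp u$, the last probability is at least $c\min\{1,|\Gamma_j|\bar\Phi(y(z))\}$ by (A.3).

*Case $a>0$, $b>0$.* The hypothesis lets us choose $0<b'<\min(b,\varepsilon)$ with $a'=(\sqrt\varepsilon-\sqrt{b'})^2/\rho^2<a$. Integrate over $[\sqrt{b'}u,\sqrt{b'}u+1]$. On this interval (A.4) gives $y^2+z^2=(1+a'+o(1))u^2$. Hence
$$\sum_j\mathbb P(A_j)\ge\min\big(T^{b-b'+o(1)},T^{a-a'+o(1)}\big)\to\infty.$$

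*Case $a=0$.* Now $b>\varepsilon$. Integrate over $[\sqrt\varepsilon u,\sqrt\varepsilon u+1]$. There $|\Gamma_j|\bar\Phi(y)=T^{\varepsilon-b+o(1)}\to0$, and $\phi(z)\bar\Phi(y)\asymp\bar\Phi(u)$ by (A.4). Hence
$$\sum_j\mathbb P(A_j)\ge c\,h_n^{-d}\log^{(d+1)/2}n\ \bar\Phi(u)\ge c\sqrt{\log n}\to\infty.\qquad∎$$

### A.3. Proof of Theorem 2.4

Define $u$ by $\bar\Phi(u)=h_n^d\log^{-d/2}n$. By Lemma A.8, $u_\theta=u+O(1/u)$ uniformly. Put
$$m=\delta_n\sqrt{\log n},\qquad\kappa=\sqrt\varepsilon\,u,\qquad\tau_n=\kappa-\sqrt{2\log m}.$$
The argument of $\Phi$ in the theorem is $\tau_n+o(1)$. Passing to subsequences, assume that $\tau_n\to\tau\in[-\infty,\infty]$.

The worst-case unconditional coverage is nondecreasing in $\varepsilon$, because a rule may ignore further responses at random. It is at most $1-\lambda+o(1)$, because a rule may be constant. The cases $\tau=\pm\infty$ therefore follow from the finite ones.

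So let $\tau$ be finite. Then $\kappa^2\asymp\log m\asymp\log\log n$, and $1/u=o(\sqrt\varepsilon)$. For $t=(x,h)$ define
$$D_t=\frac{u-|L'_t|}{\sqrt\varepsilon},\qquad D(h)=\min_xD_{(x,h)}.$$
Put $z=\sqrt\kappa$ and $\zeta=\log^{-1/4}n$. Call $t$ a *peak* if $D_t\le z+1$.

*Step 1: the peaks.* Take a rectangular grid of the parameter box, with mesh of order $1/u$ in $(x/h_n,\log h)$. The number of rows of constant $h$ is of order $m$, and each row has of order $1/\bar\Phi(u)$ points.

By Lemma A.6(iii), with probability tending to one the multilinear interpolation of $L'$ on this grid has error $O(1/u)$. Every $t$ then has an adjacent vertex $t_0$ with $D_{t_0}\le D_t+o(1)$.

For $|y|\le2z$, (T1) and (A.4) give
$$\mathbb P(D_t<y)\asymp\bar\Phi(u)\,e^{-\kappa^2/2+\kappa y}\asymp\bar\Phi(u)\,m^{-1}e^{\kappa(y-\tau_n)}.\tag{A.9}$$
So the expected number of vertices with $D_t<y$ is of order $e^{\kappa(y-\tau_n)}$. A union bound for $y<\tau$, and (A.3) for $y>\tau$, yield
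$$\min_hD(h)\to\tau\quad\text{in probability}.\tag{A.10}$$

Since $\kappa z=o(\log m)$, each row has in expectation $m^{-1+o(1)}$ vertices with $D_t<2z$. Thus the probability that a given bandwidth has a peak tends to zero, uniformly in the bandwidth.

Two peaks with the same $h$, at distance more than $\zeta$, produce two such vertices in equal or adjacent rows at distance more than $\zeta/2$. The expected number of these pairs with disjoint windows is $m^{-1+o(1)}$, by independence. By (A.2), the expected number with overlapping windows is at most $(\log n)^Ce^{-c\zeta^2\log n}$. Both tend to zero.

Hence, with probability tending to one, the peaks of each bandwidth form a set of diameter at most $\zeta$, simultaneously for all bandwidths. By the derivative bound, $L'$ has constant sign on each such set.

*Step 2: exceedances with a large hidden part.* Keep one admissible bandwidth in each layer of pixels, and let $v$ run over the multiples of $1/\log n$ with $|v-u|\le C/u$. This leaves at most $(\log n)^C$ pairs $(h,v)$. For each of them put
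$$\mathcal A=\{\exists x:\ |L_{(x,h)}|>v,\ |L''_{(x,h)}|>\sqrt\varepsilon z\},\qquad F=\mathbb P(\mathcal A\mid\mathcal E).$$

Partition $\mathbb R^d$ into cubes of side $h$, and treat the visible observations in each cube as one variable. Define $\mathcal A_j$ as $\mathcal A$, but with $x$ restricted to points whose window misses cube $j$. Then $\mathbb P(\mathcal A_j\mid\mathcal E)$ does not depend on the $j$th variable and is at most $F$. With the notation of (T4), Lemma A.6(iii) gives
$$F-F_j\le\mathbb P(\mathcal A\setminus\mathcal A_j\mid\mathcal E)\le\chi:=Ce^{-cz^2}.$$
An outcome in $\mathcal A$ belongs to all but boundedly many $\mathcal A_j$, because a window meets boundedly many cubes. Hence $\sum_j(F-F_j)\le C$, and so $\sum_j(F-F_j)^2\le C\chi$. By (T4),
$$\mathbb P(|F-\mathbb EF|>\eta)\le2e^{-c\eta^2/\chi},\qquad0<\eta<1.$$
Since $\chi\log\log n\to0$, a union bound over $(h,v)$ is allowed.

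An exceedance with $|L''|\le\sqrt\varepsilon z$ can occur only at a peak. So Step 1 gives $\mathbb EF=\mathbb P(\sup_x|L_{(x,h)}|>v)+o(1)$. Therefore, uniformly in $(h,v)$,
$$\mathbb P(\mathcal A^c\mid\mathcal E)=\mathbb P\big(\sup_x|L_{(x,h)}|\le v\big)+o_{\mathbb P}(1).\tag{A.11}$$

*Step 3: factorization.* The event $\{\sup_x|L_{(x,h)}|\le v\}$ equals $\mathcal A^c\cap\mathcal P$, where $\mathcal P$ is the event that no peak of bandwidth $h$ has $|L_t|>v$.

Condition on $\mathcal E$, on the event described in Step 1. Suppose that $h$ has peaks. Let $t^*=(x^*,h)$ attain $D(h)$, and let $\varsigma$ be the sign of $L'_{t^*}$. By Lemma A.6(iii), $L''/\sqrt\varepsilon$ is constant on the peaks up to $o_{\mathbb P}(1)$. So $\mathcal P$ amounts to
$$\varsigma L''_{t^*}/\sqrt\varepsilon\le D(h)+o_{\mathbb P}(1),$$
and (T1) gives $\mathbb P(\mathcal P\mid\mathcal E)=\Phi(D(h))+o(1)$ uniformly. This formula also holds when there is no peak, since then $D(h)>z\to\infty$.

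Remove from the definition of $\mathcal A$ the points within $3h$ of $x^*$. This changes its conditional probability by at most $Ce^{-cz^2}$ and makes it conditionally independent of $\mathcal P$. Combining this with (A.11), (A.8), (A.1) and (2.1), we obtain, uniformly over rules,
$$\mathbb P(\mathcal C_{\hat\theta}\mid\mathcal E)=(1-\lambda)\,\Phi(D(\hat h))+o_{\mathbb P}(1).$$
Here rounding $\hat h$ changes $D(\hat h)$ by $o(1)$, by the derivative bound. The right side is smallest when $\hat h$ minimizes $D$, and (A.10) completes the proof. ∎

For $\varepsilon=0$ there is also a direct argument that does not use (2.1). Applying (A.3) to the whole grid shows that, for every fixed $C$, $\max_{x,h}|L_{(x,h)}|>u+C/u$ with probability tending to one. For $d=1$, coverage thus fails for all critical values with square $2\log(1/h)+O(1)$. This includes the Bickel–Rosenblatt values.

### A.4. Proof of Corollary 2.5

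The proofs of Lemmas 2.1 and A.6(i)–(ii) apply with the two fixed positive weights $1$ and $\varpi$. The hidden share of the variance of $L_t$ becomes
$$\varepsilon/(\varepsilon+\varpi^2(1-\varepsilon))=\varepsilon'.$$
Section A.1 uses $\varepsilon$ only through this share, so (2.3) holds.

The standard error is asymptotically multiplied by
$$\frac{\sqrt{\varepsilon+\varpi^2(1-\varepsilon)}}{\varepsilon+\varpi(1-\varepsilon)},$$
which is the stated factor. The ratio of the critical values tends to one by Lemma A.8. Writing $\varepsilon=\sin^2\vartheta$ and $\varepsilon'=\sin^2\vartheta'$ with $0<\vartheta\le\vartheta'<\pi/2$, the factor is $1/\cos(\vartheta'-\vartheta)<1/\sin\vartheta$. ∎

### A.5. Proof of Lemma 2.1

Let $\mathbf b^0$ have entries $h^{|\mu|}\partial^\mu_xQ(\alpha|x)$ for $|\mu|\le\lfloor s\rfloor$, and zero otherwise. On the window, $\mathbf U(Z_i)^\top\mathbf b^0=Q(\alpha|X_i)+O(h^s)$. Put
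$$\mathbf S(\mathbf v)=\sum_iK(Z_i)\mathbf U(Z_i)\big\{\alpha-\mathbb I\big(Y_i\le\mathbf U(Z_i)^\top(\mathbf b^0+\mathbf v)\big)\big\}.$$
Define $\mathbf S_0$ in the same way with the indicators $\mathbb I(U_i\le\alpha)$.

Let $R=N^{-1/2}\log n$, so that $h^s\le R$. For $|\mathbf v|\le R$, Assumptions A.2 and A.4 give
$$\mathbb E\mathbf S(\mathbf v)=-q(\alpha|x)^{-1}\mathbf N_t\mathbf v+O\big(Nh^s+NR(h^{s\wedge1}+R)\big).$$
The coordinates of $\mathbf S(\mathbf v)-\mathbf S_0$ have bounded summands and variance $O(NR)$.

Take an $n^{-3}$-net of the set of admissible $(t,\mathbf b^0+\mathbf v)$. It has polynomial size. By Bernstein's inequality, with probability tending to one,
$$\mathbf S(\mathbf v)-\mathbf S_0-\mathbb E\mathbf S(\mathbf v)=O\big(\sqrt{NR\log n}\big)$$
throughout the net.

Every indicator above compares $U_i$ with a threshold. Passing to the nearest net point moves the thresholds and kernel factors by $O(n^{-2})$. With probability tending to one, at each net point at most $\log n$ of the $U_i$ are that close to their thresholds. So the bound holds everywhere. Thus, uniformly,
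$$\mathbf S(\mathbf v)=\mathbf S_0-q^{-1}\mathbf N_t\mathbf v+O(\sqrt N\,\eta_n),\qquad\eta_n=(n\overline h^{2s+d})^{1/2}+n^{-c}=o(\log^{-1/2}n).$$

By Section A.6, the eigenvalues of $\mathbf N_t$ are of order $N$ and $\|l\|_2\asymp N^{-1/2}$. The same net gives $\mathbf S_0=O(\sqrt{N\log n})$. Hence $\mathbf v^*=q\mathbf N_t^{-1}\mathbf S_0$ is $o(R)$.

For large $C$, we have $(\mathbf v-\mathbf v^*)^\top\mathbf S(\mathbf v)<0$ on the sphere $|\mathbf v-\mathbf v^*|=C\eta_n/\sqrt N$. Since $-\mathbf S$ is a subgradient of the convex criterion (1.2), $\hat{\mathbf b}-\mathbf b^0$ lies inside this sphere.

Finally, $e_\nu^\top\mathbf v^*=q\sqrt{\alpha(1-\alpha)}\,\|l\|_2L_t$. Replacing $q$ by $\hat q$ in the studentization costs $\|L\|_{\mathcal T}\,o_{\mathbb P}(1/\log n)=o_{\mathbb P}(\log^{-1/2}n)$. ∎

### A.6. Proofs of Lemmas A.6–A.8

*Lemma A.6.* Let $g$ be a compactly supported Lipschitz function. Bernstein's inequality on a polynomial net shows that, with probability tending to one and uniformly in $(x,h)$,
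$$N^{-1}\sum_{i\text{ hidden}}g(Z_i)=\varepsilon f_X(x)\int g+O(n^{-c}).$$
The same holds for the visible indices with $\rho^2$ in place of $\varepsilon$. It also holds for products of two such functions at comparable bandwidths.

This bounds the number of design points within $2h$ of $x$ by $CN$, and the number of hidden ones by $C(\varepsilon+n^{-c})N$. It also gives
$$\mathbf N_t=Nf_X(x)\big(\mathbf N_p+O(n^{-c})\big),\qquad\mathbf N_p=\int K\mathbf U\mathbf U^\top,$$
with $\mathbf N_p$ positive definite, and $\|l\|_2\asymp N^{-1/2}$.

Let $K^*$ be $e_\nu^\top\mathbf N_p^{-1}\mathbf UK$ normalized in $L^2$, and put $K_t^*=h^{-d/2}K^*((\cdot-x)/h)$. The covariance formulas follow with $r=\langle K^*_t,K^*_{t'}\rangle$. The functions $\sqrt Nw_i$ are bounded and uniformly Lipschitz for $\operatorname{dist}$, which gives the variance bound. If $K\in C^3$, their derivatives up to order three in the rescaled variables are bounded.

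If the windows are disjoint, then $r=0$. Otherwise rescale so that $x=0$ and $h=1$. The probability densities $(K^*_t)^2$ and $(K^*_{t'})^2$ are supported in a fixed ball and belong to one location-scale family. Comparing their means and variances gives
$$\operatorname{dist}(t,t')\le C\|(K_t^*)^2-(K_{t'}^*)^2\|_1\le C\min_\pm\|K^*_t\pm K^*_{t'}\|_2=C\sqrt{2(1-|r|)}.$$
This proves (i).

For (ii), points whose rescaled coordinates differ by $O(1/k)$ satisfy $\operatorname{Var}(L_t-L_{t'})\le C/k$. Apply Bernstein's inequality to the values and to these increments on an $n^{-3}$-net. With probability tending to one, the $U_i$ are more than $n^{-3}$ apart. Passing to the net then changes at most one indicator, and changes $L_t$ by $O(n^{-c})$.

For (iii), apply Hoeffding's inequality to the derivatives of $L'$ on the same net, and use the third derivatives between net points. Hoeffding's inequality and the count of hidden points also show that $L''/\sqrt\varepsilon$ is sub-Gaussian, with increments of scale $C\operatorname{dist}$. Dudley's tail bound gives the last assertion. ∎

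*Lemma A.7.* For $t=t'$, (A.2) follows from (T1). For $t\ne t'$, the event in (A.2) implies that $|V_t+V_{t'}|>2y$ or $|V_t-V_{t'}|>2y$. These two sums have variances $2(1\pm r)+O(n^{-c})\ge c/\log n$. By (T1), the probability is at most
$$C\bar\Phi\big(y\sqrt{2/(1+|r|)}\big)\le C\bar\Phi(y)e^{-y^2(1-|r|)/4},$$
which gives (A.2).

Let $W$ count the points of $\Gamma$ with $|V_t|>y$. Then $\mathbb EW\sim2\mu$. Points with disjoint windows contribute no covariance. For fixed $t$, the exponentials in (A.2) have a bounded sum over the remaining $t'$, by the separation of $\Gamma$. So $\operatorname{Var}W\le C\mu$, and $\mathbb P(W>0)\ge(\mathbb EW)^2/\mathbb EW^2$ gives (A.3). ∎

*Lemma A.8.* By (2.1) and Lemma A.6(ii), $0\le u_\theta\le C\sqrt{\log n}$.

Some dyadic level contains at least $cT_\theta/\log n$ of the cells met by $\theta$. So $\theta$ contains that order of points with pairwise disjoint windows. Independence and (T1) give
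$$1-\lambda-o(1)\le\exp\big(-cT_\theta\bar\Phi(u_\theta)/\log n\big),$$
whence $e^{-u_\theta^2/2}\le C\log^{3/2}n/T_\theta$. Conversely, (A.1) and a union bound over pixels give $\lambda-o(1)\le3T_\theta k^{d+2}\bar\Phi(u_\theta)$. This proves the first two assertions.

For a staircase, $u_\theta\asymp\sqrt{\log n}$. It contains a set as in Lemma A.7 whose cardinality is of order $h_n^{-d'}\log^{d'/2}n$. Since $\lambda<1$, (A.3) gives $\bar\Phi(u_\theta)\le Ch_n^{d'}\log^{-d'/2}n$.

For the reverse bound, keep one point of $\theta$ in each pixel that it meets, and pass to the corresponding Gaussian vector by (A.1) and (T2). The staircase is a union of $O(h_n^{-d'})$ cubes of dimension $d'$ and side at most $h_n$. On each of them the covering numbers are at most $(C/\eta)^{d'}$, by Lemma A.6(i). So (T3) yields $\lambda-o(1)\le Ch_n^{-d'}u_\theta^{d'}\bar\Phi(u_\theta)$. ∎
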